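\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\begin{document}
\title{Minimax Dynamic Regret of Non-stationary Linear Bandits with Randomly Projected Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system can save time and memory by learning from a random projection of its context vectors. We determine what this compression costs when preferences drift. For $A$ arms, horizon $T$, projection dimension $d$, and total parameter variation $B_T$, we give a policy that sees only the projected contexts and has expected dynamic regret
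\[
O\Big(T\sqrt{\log(A)/d}+\big(A\log(A)(1+B_T)\big)^{1/4}T^{3/4}\Big)
\]
in every original dimension. The policy knows neither $B_T$ nor $T$, and the bound contains no factor $\log T$. We prove a lower bound that holds for every projection drawn independently of the instance, even if $B_T$ is known. It matches the first term up to a constant and the second up to $(\log A)^{1/4}$. The earlier bound for this model, due to Ghoorchian, Kortukov, and Maghsudi, is at least linear in $T$ once $B_T\ge1/\log T$. A second policy runs in amortized time $O(Ad\log T)$ per round after projection and satisfies the same bound with $A$ in place of $\log A$ in the first term. Both policies adapt to the drift by estimating their own dynamic regret with a clipped multilevel estimator.
\end{abstract}

\section{Introduction}
Large recommender systems describe each user--item pair by a long feature vector, and the preferences that they learn change over time. Ghoorchian, Kortukov, and Maghsudi \cite{GKM} modeled both difficulties by a non-stationary linear bandit in which the player sees only a $d$-dimensional Gaussian projection of the $n$-dimensional contexts. Their main theorem states that, with probability $1-2\exp(-d\varepsilon^2/8)$, the policy \texttt{D-LinTS-RP} has expected dynamic regret
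\begin{equation}\label{eq:old}
O\bigg(T\Big(\frac{B_T\log T}{1-\gamma}+e^{-d\varepsilon^2}+\varepsilon\Big(1+\sqrt{\tfrac dT\log A}\Big)\Big)\bigg),
\end{equation}
where $\gamma\in(0,1)$ is a discount factor. This expression is free of $n$. However, the regret never exceeds $2T$, so it is uninformative when $B_T\ge1/\log T$. A single change of constant size already has this effect.

In this paper, we find the best bound that is free of $n$, up to a factor $(\log A)^{1/4}$. For fixed $A$, it is sublinear if and only if $d\to\infty$ and $B_T=o(T)$. There are two obstacles. First, projection perturbs each mean reward by about $d^{-1/2}$. Analyses based on least squares multiply such an error by $\sqrt d$ or $\sqrt A$ \cite{LSW,FR}, and the optimal rate allows neither factor. Second, the standard reduction for unknown drift \cite{WL} needs an optimistic learner and an optimal reward that changes little when the parameter does. Here the optimal reward changes arbitrarily with the contexts. We handle the first obstacle by sampling parameter paths from a Gibbs posterior. We handle the second by estimating the optimal cumulative reward from short trial runs.

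After fixing the model and reviewing earlier work, we describe the policies in Section~\ref{sec:strategy} and state the bounds in Section~\ref{sec:theory}. Section~\ref{sec:conclusion} lists what remains open. The Appendix contains all proofs.

\subsection{Problem Setting and Notations}
Let $\mathcal A=\{1,\dots,A\}$, $A\ge2$, be the set of arms. At time $t$, arm $a$ has context $x_{a,t}\in\R^n$ and reward
\[
r_{a,t}=\mu_{a,t}+\eta_t,\qquad \mu_{a,t}=x_{a,t}^\top\theta_t,\qquad \norm{x_{a,t}}\le1,\quad\norm{\theta_t}\le1,
\]
where $\norm{\cdot}$ is the Euclidean norm. The contexts and parameters, which together form an \emph{instance}, are arbitrary but fixed in advance. Random instances that are independent of the noise and of the player's randomness are covered by conditioning. The variables $\eta_t$ are independent, centered, and $1$-subGaussian. For $R$-subGaussian noise with $R>1$, dividing the rewards by $R$ multiplies our upper bounds by $R$.

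A matrix $P\in\R^{d\times n}$ with independent $\mathcal N(0,1/d)$ entries is drawn once. At time $t$, the player sees $Px_{a,t}$ for all $a$, selects $a_t$, and observes $r_{a_t,t}$. With $\mu_t^*=\max_a\mu_{a,t}$, the dynamic regret and the variation are
\[
\Reg(T)=\sum_{t=1}^T(\mu_t^*-\mu_{a_t,t}),\qquad B_T=\sum_{t=1}^{T-1}\norm{\theta_{t+1}-\theta_t}.
\]
Let $\Pi(v)=v/\max\{1,\norm v\}$. Our policies use the vectors $z_{a,t}=\Pi(Px_{a,t})$. We write $[t]=\{1,\dots,t\}$, $\clip(v;\tau)=\max\{-\tau,\min\{v,\tau\}\}$, and
\[
\kappa=(A\log A)^{1/4}\ge1,\qquad \varepsilon_L=\kappa L^{-1/4}.
\]
The letters $c,C$ denote positive universal constants that may change between occurrences.

\subsection{Related Works}
Random projection was used for stationary linear bandits in \texttt{CBRAP} \cite{YLK}. In the later version \cite{Yu}, a projection error $\varepsilon$ contributes a term of order $\varepsilon\sqrt d\,T$, which is linear in $T$ at the typical value $\varepsilon\approx d^{-1/2}$. Data-dependent sketches \cite{KCC} need the original contexts, and their guarantees depend on the spectrum of the data. The work closest to ours is \cite{GKM}, whose model we adopt. We know of no earlier matching upper and lower bounds for that model.

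For drifting linear bandits with uncompressed contexts, forgetting by windows or weights \cite{CSZ,RVC,KT} has led to the bound $\tilde O(n^{3/4}B_T^{1/4}T^{3/4})$, also for unknown $B_T$ \cite{WZZ}. For $A$ arms and known $B_T$, Hu et al.\ \cite{HYZZ} recently obtained $\tilde O(\sqrt{nT}+\sqrt n\,B_T^{1/3}T^{2/3})$. These bounds grow with $n$. The latter is better than ours for small $n$, while our subject is large $n$. Randomly scheduled runs of several lengths were used to handle unknown drift in \cite{AGO,CLLW} and in the reduction \texttt{MASTER} \cite{WL}, whose linear version has a fixed arm set and loses powers of $\log T$. We borrow the idea of such a schedule. Our test is different: it builds on the telescoping sums of multilevel Monte Carlo \cite{Giles,RG} and requires only an expected regret bound from the learner.

Dimension-free bounds go back to Abe, Biermann, and Long \cite{AL,ABL}. In the stationary problem with uncompressed contexts, they proved an upper bound of order $A^{1/2}T^{3/4}$ and a lower bound of order $A^{1/4}T^{3/4}$. The second half of our lower bound is a drifting version of theirs. \texttt{SquareCB} \cite{FR}, combined with the tracking bound of gradient descent \cite{Zin}, gives $A^{1/2}(1+B_T)^{1/4}T^{3/4}$ when $B_T$ is known, and it pays $\varepsilon\sqrt A\,T$ for a model error $\varepsilon$. We improve the dependence on $A$ in both terms and do not need $B_T$. Jin \cite{Jin} obtains $\tilde O(A^{1/4}\sqrt{nT})$ for stationary problems with adaptive contexts. His factor $A^{1/4}$, like that of our first policy, comes from balancing the accuracy of an expert against its description length.

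Our base learners use classical tools. The first combines \texttt{EXP4} \cite{ACFS} with the Gaussian comparison distributions of PAC-Bayesian margin bounds \cite{LS}. The second combines the independent layers of \cite{Auer,CLRS} with the Widrow--Hoff rule and its potential analysis \cite{CLW}.

\section{Decision-Making Strategy}\label{sec:strategy}
Each policy consists of a base learner and a scheduler. A \emph{copy} of a base learner is created for an interval $I$ of length $L$ and is called on some rounds of $I$. When called, it selects the arm and observes the reward. It ignores all other rounds. Put $\varepsilon=\varepsilon_L$. If $\varepsilon>1/2$, the copy always plays arm $1$. Otherwise it follows one of two rules. Ties are broken by the smallest index.

\textbf{Gibbs learner:} Split $I$ into $M=\lceil1/\varepsilon\rceil$ consecutive pieces of length at most $\lceil L/M\rceil$, and let $i(t)$ be the piece containing $t$. Set $\sigma^2=\varepsilon^2/\log A$ and $\lambda=\varepsilon/A$. The prior $Q_0$ on paths $\omega=(m_i,w_i)_{i\le M}$ is as follows. The integers $m_i\ge1$ are independent with $\Prob(m_i=j)=2^{-j}$. Given them, $w_0=0$ and the increments
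\[
w_i-w_{i-1}\sim\mathcal N\big(0,(\sigma^2m_i/M)I_d\big)
\]
are independent. A path recommends the arm $\pi_t(\omega)=\argmax_aw_{i(t)}^\top z_{a,t}$. When called at time $t$, the learner plays a uniform arm with probability $\varepsilon$. Otherwise it plays $\pi_t(\omega)$ for a sample from
\[
Q_t(d\omega)\propto\exp\Big(\lambda\sum_{s}\hat r_{\pi_s(\omega),s}\Big)Q_0(d\omega),\qquad \hat r_{a,s}=\frac{r_{a,s}\ind{a_s=a}}{p_s(a)}.
\]
The sum is over its earlier calls, and $p_s(a)$ is the probability with which it played $a$ at time $s$.

\textbf{Least-mean-squares (LMS) learner:} There are $m=\lfloor\log_2(1/\varepsilon)\rfloor$ layers. Layer $i$ has a vector $w_i\in\R^d$, initially zero, and parameters
\[
k_i=2^{m-i},\qquad\alpha_i=k_i\varepsilon,\qquad\nu_i=\frac{\alpha_i^2}{32\log(Ak_i)},\qquad p_i=\frac{k_i^{-2}}{\sum_jk_j^{-2}}.
\]
When called at time $t$, the learner forms $\mathcal A_{1,t}=\mathcal A$ and, for $i<m$,
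\[
\mathcal A_{i+1,t}=\Big\{a\in\mathcal A_{i,t}:\ w_i^\top z_{a,t}\ge\max_{a'\in\mathcal A_{i,t}}w_i^\top z_{a',t}-2\alpha_i\Big\}.
\]
It draws a layer $i$ with probability $p_i$ and, independently, a uniform arm $a\in\mathcal A$. If $a\in\mathcal A_{i,t}$, it plays $a$ and updates
\[
w_i\leftarrow w_i+\nu_i(r_{a,t}-w_i^\top z_{a,t})z_{a,t}.
\]
Otherwise it plays the first arm of $\mathcal A_{m,t}$ and makes no update.

\textbf{Scheduler:} Time is divided into phases. Consider a phase of nominal length $L=2^K$, and number its rounds $1,\dots,L$. For $0\le l\le K$, split $[L]$ into $2^l$ consecutive \emph{blocks of level $l$}, each of length $L_l=2^{-l}L$. The blocks form a binary tree. For $0\le k\le l\le K$, define
\[
h_l=\kappa L_l^{3/4},\qquad\rho_l=2^lh_l=\kappa2^{l/4}L^{3/4},\qquad q_l=2^{-l/3},\qquad\tau_{k,l}=2^{(l-k)/16}h_l.
\]
Each block $I$ of level $l$ is independently \emph{marked} with probability $q_l$, and $\xi_I$ is the indicator of this event. A block is \emph{active} if it or its parent is marked. Its rank $\rk(I)$ is the number of its marked ancestors that lie at least two levels above it.

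Each round independently receives a label $(j,e,f)\in\{0,1,\dots\}\times\{0,1\}\times[7]$, with probability $2^{-j}/28$. An active block $I$ of level $l$ has seven copies of the base learner, created for $I$. Copy $f$ is called on the rounds of $I$ labeled $(\rk(I),\,l\bmod2,\,f)$. It thus receives each round of $I$ with probability $1/y_I$, where $y_I=28\cdot2^{\rk(I)}$. No round is claimed twice: if an active block lies at least two levels above a descendant, that descendant has strictly larger rank. Unclaimed rounds go to one further \emph{main copy}, created for $[L]$.

When an active block $I$ ends, let
\[
Y_I=y_I\max_{f\in[7]}\ (\text{total reward of copy $f$ of $I$}).
\]
This estimates the optimal reward on $I$. Put $\Delta_I=Y_I-Y_{I'}-Y_{I''}$ if $I$ has children $I',I''$, and $\Delta_I=Y_I$ if $I$ is a leaf. For a marked block, $\Delta_I$ is known when $I$ ends. After round $t$, the scheduler can therefore compute
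\begin{equation}\label{eq:U}
U_k(t)=\sum_{l=k}^K\ \sum_{I\subseteq[t]\text{ of level }l}\frac{\xi_I}{q_l}\clip(\Delta_I;3\tau_{k,l}),\qquad0\le k\le K.
\end{equation}
Without sampling and clipping, this sum would telescope. Sampling makes the short runs cheap, and clipping limits the influence of blocks in which the parameter moves. Algorithm~\ref{alg} compares these estimates with the reward actually collected. Its threshold $c_1$ is a universal constant, fixed in Lemma~\ref{lem:phase}. We call the policy \texttt{ML-Gibbs-RP} or \texttt{ML-LMS-RP}, according to its base learner.

\begin{algorithm}[t]
\caption{Multilevel scheduler with random projection.}\label{alg}
\begin{algorithmic}
\STATE Set $L=1$.
\LOOP
\STATE Start a phase of nominal length $L$ with fresh marks, labels, and copies.
\FOR{$t=1,\dots,L$}
\STATE Call the copy that claims round $t$, or else the main copy.
\STATE Let $G(t)$ be the total reward collected so far in this phase.
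\STATE If $U_k(t)-G(t)>c_1\rho_k$ for some $k$, raise an \emph{alarm} and end the phase.
\ENDFOR
\STATE After an alarm, set $L\leftarrow\max\{1,L/2\}$. Otherwise set $L\leftarrow2L$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
Our main result replaces \eqref{eq:old}.

\begin{theorem}\label{thm:main}
For all $n,d,T\ge1$, all $A\ge2$, and every instance, \texttt{ML-Gibbs-RP} satisfies
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le C\bigg(T\sqrt{\frac{\log A}{d}}+\big(A\log(A)(1+B_T)\big)^{1/4}T^{3/4}\bigg).
\end{equation}
Moreover, for each $u\in(0,1)$, with probability at least $1-2\exp(-du^2/8)$ over $P$, the same bound plus $CuT$ holds for $\E[\Reg(T)\mid P]$.
\end{theorem}

We do not know how to sample the Gibbs posterior in polynomial time. The next theorem gives a fast alternative.

\begin{theorem}\label{thm:fast}
For all $n,d,T\ge1$, all $A\ge2$, and every instance, \texttt{ML-LMS-RP} satisfies
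\[
\E[\Reg(T)]\le C\bigg(T\sqrt{\frac{A}{d}}+\big(A\log(A)(1+B_T)\big)^{1/4}T^{3/4}\bigg).
\]
Apart from computing the projections, it uses $O(Ad\log(2T))$ amortized operations per round.
\end{theorem}

Both terms of \eqref{eq:main} are necessary.

\begin{theorem}\label{thm:lower}
Let $B\ge0$ and $n\ge\max\{2d,32(A+\sqrt{AT})\}$, and let the noise be standard Gaussian. Consider any distribution of $P\in\R^{d\times n}$ and any policy that knows $P,T,B$ and observes the vectors $Px_{a,t}$ and its own rewards. There is an instance with $B_T\le B$ on which
\[
\E[\Reg(T)]\ge c\min\bigg\{T,\ T\sqrt{\frac{\log A}{d}}+\big(A(1+B)\big)^{1/4}T^{3/4}\bigg\}.
\]
\end{theorem}
\begin{proof}[Proofs]
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

Since $\Reg(T)\le2T$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the dimension-free minimax regret within a factor $C(\log A)^{1/4}$ for all $d,A,B,T$. They agree up to a universal constant when $d^2\le T\log(A)/(A(1+B))$, that is, when compression is the dominant cost. For fixed $A$, both policies attain the exact order
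\[
\min\big\{T,\ T/\sqrt d+(1+B)^{1/4}T^{3/4}\big\},
\]
so not knowing the variation costs only a constant factor.

The bounds also show how to choose $d$. In Theorem~\ref{thm:main}, dimensions beyond $\sqrt{T\log(A)/(A(1+B_T))}$ improve the bound by at most a constant factor. Faster drift thus permits stronger compression. For $d\ge\sqrt{AT/\log A}$, the fast policy satisfies \eqref{eq:main} as well, for every $B_T$.

Finally, we comment on $B_T=0$, where \eqref{eq:old} can look smaller than \eqref{eq:main}. Taking $A=2$, $d=T$, and $\varepsilon^2=8\log(T)/T$ in \eqref{eq:old} would give expected regret $O(\sqrt{T\log T})$ for all $n$. Theorem~\ref{thm:lower} forces order $T^{3/4}$. Hence \eqref{eq:old} cannot hold with a constant independent of $d$ and $T$. None of our proofs uses it.

\section{Conclusion}\label{sec:conclusion}
The regret of a drifting linear bandit with projected contexts splits into a cost of compression and a cost of learning. One policy attains both, up to $(\log A)^{1/4}$, without knowing the drift or the horizon. We have not closed this last factor, and we do not know whether the compression term $T\sqrt{\log(A)/d}$ is attainable in polynomial time. Our analysis needs contexts that do not react to the player. The results are theoretical, and the constants are large and not optimized.

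\section{Appendix}
\subsection{Notations}
Let $\psi_t=\Pi(P\theta_t)$ and $\zeta_{a,t}=\mu_{a,t}-z_{a,t}^\top\psi_t$. Define
\[
b_t^2=\max_a\zeta_{a,t}^2\ \text{ for the Gibbs learner},\qquad b_t^2=\sum_a\zeta_{a,t}^2\ \text{ for the LMS learner}.
\]
For an interval $J$, put
\[
V_J=\sum_{t:\ t,t+1\in J}\norm{\psi_{t+1}-\psi_t},\qquad\beta_J=\sum_{t\in J}b_t^2.
\]
We extend the instance beyond $T$ by $x_{a,t}=0$ and $\theta_t=\theta_T$. This adds nothing to the regret, to $V$, or to $\beta$, and it lets the last phase run to its end.

In Lemmas~\ref{lem:gibbs}--\ref{lem:reduction}, the matrix $P$ is fixed. The scheduler needs only the following property of its base learner, with a universal constant $c_0$.

\textbf{Property (B):} Let a copy be created for an interval $I$ of length $L$. Let $J$ be an initial segment of $I$ with $V_J\le1$, and suppose that the calls to the copy within $J$ form a deterministic set $S$. Then
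\[
\E\sum_{t\in S}(\mu_t^*-\mu_{a_t,t})\le c_0\big(\varepsilon_LL+\beta_J/\varepsilon_L\big).
\]
When $\varepsilon_L>1/2$, this holds with $c_0=4$. We therefore assume $\varepsilon=\varepsilon_L\le1/2$ when verifying it.

\subsection{Auxiliary Results}
\begin{lemma}[Standard facts; see \cite{Wain,BLM}]\label{lem:aux}
\leavevmode
\begin{enumerate}
\item[(i)] For $s\in(0,1)$, $\Prob(|\chi_d^2/d-1|>s)\le2e^{-ds^2/8}$.
\item[(ii)] If $g$ is a standard Gaussian vector and $F$ is $s$-Lipschitz, then $F(g)-\E F(g)$ is $s$-subGaussian.
\item[(iii)] The expected maximum of $N\ge2$ centered $s$-subGaussian variables is at most $s\sqrt{2\log N}$. For $N$ independent standard Gaussians, it is at least $c\sqrt{\log N}$.
\item[(iv)] For probability measures $Q,Q_0$ and bounded $F$, $\log\int e^FdQ_0\ge\int FdQ-\KL(Q\|Q_0)$.
\end{enumerate}
\end{lemma}

\subsection{Main Results}
We first control the projection. We then verify (B) for both learners and analyze the scheduler.

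\begin{lemma}\label{lem:proj}
For all $a,t$, $\E\exp(d\zeta_{a,t}^2/64)\le9$. Moreover, $\E V_{[T]}\le B_T$ and $\Prob(V_{[T]}>2B_T)\le e^{-d/2}$.
\end{lemma}
\begin{proof}
Drop the indices and fix $s\in(0,1)$. By Lemma~\ref{lem:aux}(i), outside an event of probability $8e^{-ds^2/8}$, the matrix $P$ preserves the squared norms of $x,\theta,x+\theta,x-\theta$ within factors $1\pm s$. Polarization then gives $|(Px)^\top P\theta-\mu|\le s$. Also $z^\top\psi=r\,(Px)^\top P\theta$ for some $r\in[1/(1+s),1]$, so $|\zeta|\le rs+(1-r)\le2s$. Since $|\zeta|\le2$ always, $\Prob(\zeta^2>v)\le8e^{-dv/32}$ for all $v>0$. Integration gives the first claim.

The map $\Pi$ is nonexpansive, so $V_{[T]}\le\sum_t\norm{P(\theta_{t+1}-\theta_t)}$. This sum has mean at most $B_T$ and is a $(B_T/\sqrt d)$-Lipschitz function of the standard Gaussian matrix $\sqrt dP$. Lemma~\ref{lem:aux}(ii) completes the proof.
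\end{proof}

\begin{lemma}\label{lem:gibbs}
The Gibbs learner has property (B).
\end{lemma}
\begin{proof}
Let $\bar p_t(a)=Q_t(\pi_t=a)$, so that $p_t(a)=(1-\varepsilon)\bar p_t(a)+\varepsilon/A$. Write $\E_t$ for expectation given the past. For $v=\lambda/p_t(a)\le1$,
\[
\E e^{vr_{a,t}}\le e^{v\mu_{a,t}+v^2/2}\le1+v\mu_{a,t}+3v^2,
\]
because $e^s\le1+s+s^2$ for $s\le3/2$. Thus $\E_te^{\lambda\hat r_{a,t}}\le1+\lambda\mu_{a,t}+3\lambda^2/p_t(a)$. Using $\log s\le s-1$ and $\bar p_t\le2p_t$, we obtain
\[
\E_t\log\sum_a\bar p_t(a)e^{\lambda\hat r_{a,t}}\le\lambda\sum_a\bar p_t(a)\mu_{a,t}+6\lambda^2A\le\lambda\big(\E_t\mu_{a_t,t}+8\varepsilon\big).
\]
Summed over $t\in S$, the logarithms equal $\log\int\exp(\lambda\sum_{t\in S}\hat r_{\pi_t(\omega),t})\,dQ_0$. The estimates $\hat r_{a,t}$ are unbiased. Hence Lemma~\ref{lem:aux}(iv) gives, for every deterministic distribution $Q$ on paths,
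\begin{equation}\label{eq:pac}
\E\sum_{t\in S}(\mu_t^*-\mu_{a_t,t})\le\int\sum_{t\in S}(\mu_t^*-\mu_{\pi_t(\omega),t})\,dQ+\frac{\KL(Q\|Q_0)}\lambda+8\varepsilon L.
\end{equation}

We now choose $Q$. Put $\phi_0=0$. If piece $i$ meets $J$, let $\phi_i$ be the value of $\psi_t$ at its first round, and otherwise let $\phi_i=\phi_{i-1}$. The increments $\delta_i=\phi_i-\phi_{i-1}$ satisfy $\sum_i\norm{\delta_i}\le1+V_J\le2$. Under $Q$, fix $m_i=\lfloor M\norm{\delta_i}\rfloor+1$, and let the increments of $w$ be independent with laws $\mathcal N(\delta_i,(\sigma^2m_i/M)I_d)$. Then $\sum_im_i\le3M$, and
\[
\KL(Q\|Q_0)=\sum_im_i\log2+\sum_i\frac{M\norm{\delta_i}^2}{2\sigma^2m_i}\le3M+\frac1{\sigma^2}\le\frac{C\log A}{\varepsilon^2}.
\]
Since $\varepsilon^4L=A\log A$, the second term of \eqref{eq:pac} is at most $C\varepsilon L$.

Under $Q$, the vector $w_i-\phi_i$ is a centered Gaussian with covariance at most $3\sigma^2I_d$. By Lemma~\ref{lem:aux}(iii), $\max_a|(w_i-\phi_i)^\top z_{a,t}|$ has mean at most $C\sigma\sqrt{\log A}=C\varepsilon$. A greedy arm loses at most twice the largest prediction error. The first term of \eqref{eq:pac} is therefore at most
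\[
\sum_{t\in J}\big(2b_t+2\norm{\psi_t-\phi_{i(t)}}+C\varepsilon\big).
\]
Each piece has length at most $\varepsilon L+1\le2\varepsilon L$, so $\sum_{t\in J}\norm{\psi_t-\phi_{i(t)}}\le2\varepsilon LV_J\le2\varepsilon L$. Finally, $2b_t\le\varepsilon+b_t^2/\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:lms}
The LMS learner has property (B).
\end{lemma}
\begin{proof}
For $t\in S$, let $E_{i,t}=\max_{a\in\mathcal A_{i,t}}|w_i^\top z_{a,t}-\mu_{a,t}|$, evaluated before the update, and let $H_{i,t}=E_{i,t}\ind{E_{i,t}>\alpha_i}$.

If $E_{i,t}\le\alpha_i$, a best arm of $\mathcal A_{i,t}$ survives to $\mathcal A_{i+1,t}$. Otherwise the best mean drops by at most $2E_{i,t}$, since the arm with the highest prediction survives. In both cases, every surviving arm is within $4\alpha_i+2H_{i,t}$ of the best mean in $\mathcal A_{i,t}$. Thus every arm of $\mathcal A_{i,t}$ has regret at most $8\alpha_i+2\sum_jH_{j,t}$. For $i=1$, this follows from $\alpha_1>1/4$. When layer $i$ is drawn, the played arm belongs to $\mathcal A_{i,t}$. Since $\frac34k_i^{-2}\le p_i\le k_i^{-2}$,
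\begin{equation}\label{eq:layers}
\E\sum_{t\in S}(\mu_t^*-\mu_{a_t,t})\le16\varepsilon L+2\sum_i\E\sum_{t\in S}H_{i,t}.
\end{equation}

Fix $i$ and omit it from the parameters. Write $w=u+v$, where $u$ and $v$ start at zero and an update with $z=z_{a,t}$ acts by
\[
u\leftarrow u+\nu(\mu_{a,t}-u^\top z)z,\qquad v\leftarrow v+\nu(\eta_t-v^\top z)z.
\]
Let $f_{a,t}=u^\top z_{a,t}-\mu_{a,t}$ and $g_{a,t}=v^\top z_{a,t}$, again before the update. If $|f+g|>\alpha$, the larger of $|f|,|g|$ exceeds $\alpha/2$ and is at least $|f+g|/2$. Hence
\begin{equation}\label{eq:split}
H_{i,t}\le\frac4\alpha\sum_{a\in\mathcal A_{i,t}}f_{a,t}^2+2\sum_{a\in\mathcal A}|g_{a,t}|\ind{|g_{a,t}|>\alpha/2}.
\end{equation}

\emph{Noise.} Condition on all draws of layers and arms, and on the noise of the rounds in which a layer below $i$ is drawn. This determines the vectors $w_j$, $j<i$, at all times. It therefore determines the sets $\mathcal A_{i,t}$ and the times and contexts of all updates of layer $i$. The noise in those updates remains independent with its original law. Thus $g_{a,t}$ is subGaussian with variance proxy $z_{a,t}^\top\Sigma z_{a,t}$, where $\Sigma$ starts at zero and evolves by
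\[
\Sigma\leftarrow(I_d-\nu zz^\top)\Sigma(I_d-\nu zz^\top)+\nu^2zz^\top.
\]
If $\Sigma\preceq\nu I_d$, the new matrix is at most $\nu I_d-\nu^2(1-\nu\norm z^2)zz^\top\preceq\nu I_d$. So $g_{a,t}$ is $\sqrt\nu$-subGaussian. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
\sum_a\E\big[|g_{a,t}|\ind{|g_{a,t}|>\alpha/2}\big]\le A\sqrt{2\nu}\,e^{-\alpha^2/(16\nu)}\le\frac{A\alpha}{(Ak)^2}\le\frac\varepsilon k.
\end{equation}

\emph{Bias.} In an update, $u'=u-\nu fz$ and $(u-\psi_t)^\top z=f+\zeta$. As $\nu\le1/2$,
\[
\norm{u'-\psi_t}^2\le\norm{u-\psi_t}^2-2\nu f(f+\zeta)+\nu^2f^2\le\norm{u-\psi_t}^2-\nu f^2+2\nu\zeta^2.
\]
Consider $Z=(\norm{u-\psi_t}^2+\nu\sum f^2)^{1/2}$, where the sum is over the updates made so far. Initially $Z\le1$. An update increases $Z^2$ by at most $2\nu\zeta^2$, and passing from $t$ to $t+1$ increases $Z$ by at most $\norm{\psi_{t+1}-\psi_t}$. By induction, $Z\le1+V_J+(2\nu\sum\zeta^2)^{1/2}$ throughout $J$. Therefore $\sum f^2\le8/\nu+4\sum\zeta^2$. At each call, every arm of $\mathcal A_{i,t}$ is used for an update with conditional probability exactly $p/A$. Taking expectations yields
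\begin{equation}\label{eq:bias}
\E\sum_{t\in S}\sum_{a\in\mathcal A_{i,t}}f_{a,t}^2\le\frac{8A}{p\nu}+4\beta_J.
\end{equation}

Combining \eqref{eq:split}--\eqref{eq:bias} with $\varepsilon^4L=A\log A$, we get
\[
\E\sum_{t\in S}H_{i,t}\le\frac C{k_i}\Big(\varepsilon L\,\frac{\log(Ak_i)}{\log A}+\frac{\beta_J}\varepsilon\Big).
\]
The $k_i$ are distinct powers of two, so summing in \eqref{eq:layers} proves (B).
\end{proof}

The next two lemmas concern one phase, conditionally on the history before it. We number its rounds from $1$ and, for the analysis, continue it to round $L$ regardless of alarms. Let $R(t)$ be its regret in the first $t$ rounds, and put
\[
D(t)=\max\Big\{\kappa V_{[t]}^{1/4}L^{3/4},\ \sqrt{L\beta_{[t]}}\Big\}.
\]
Both functions are nondecreasing, and $D$ is deterministic.

\begin{lemma}\label{lem:estimate}
Assume (B). There is a random variable $W\ge1$ with $\E W^2\le C$ such that, for all $k\le K$ and $t\le L$ with $D(t)\le\rho_k$,
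\[
|U_k(t)-G(t)-R(t)|\le W\rho_k.
\]
The constant does not depend on $c_1$.
\end{lemma}
\begin{proof}
Define $Y_I$ also for inactive blocks, by simulating seven copies on the rounds with the appropriate labels, using the rewards $\mu_{a,t}+\eta_t$. Every $Y_I$ is then a function of $\rk(I)$, the labels and noise in $I$, and the internal randomness of its copies. Let $\xi$ denote the collection of all marks. We record two consequences.
\begin{enumerate}
\item[(F1)] Given $\xi$, the variables $Y_I$ of any one level are independent.
\item[(F2)] The variables $\Delta_I$ of level $l$ are jointly independent of the marks of level $l$. Indeed, ranks at levels $l$ and $l+1$ involve only marks of levels at most $l-1$.
\end{enumerate}
Let $O_I=\sum_{t\in I}\mu_t^*$ and $e_I=Y_I-O_I$. Call a block $I$ of level $l$ \emph{good} if $V_I\le1$ and $\beta_I\le h_l^2/L_l$, and \emph{bad} otherwise.

\emph{Step 1: good blocks.} We show that a good block of level $l$ satisfies
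\begin{equation}\label{eq:six}
\E[e_I^6\mid\xi]\le C(y_Ih_l)^6.
\end{equation}
Let $S_f$ be the set of rounds of copy $f$, and let $R_f\ge0$ be its regret. Then $e_I=\max_f(N_f-y_IR_f)$, where
\[
N_f=\sum_{t\in I}\big[(y_I\ind{t\in S_f}-1)\mu_t^*+y_I\ind{t\in S_f}\eta_t\big].
\]
Thus $|e_I|\le\max_f|N_f|+y_I\min_fR_f$. Given $\xi$, the terms of $N_f$ are independent, centered, and $Cy_I$-subGaussian. So $\E[N_f^6\mid\xi]\le Cy_I^6L_l^3\le C(y_Ih_l)^6$. Given also the labels, the seven regrets are independent, and each has mean at most $2c_0h_l$ by (B). By Markov's inequality, their minimum exceeds $2c_0h_ls$ with probability at most $s^{-7}$. This proves \eqref{eq:six}.

The rank of a block is a sum of independent marks from distinct levels. Hence
\begin{equation}\label{eq:rank}
\E y_I^{12}\le28^{12}\exp\Big(2^{12}\sum_{l\ge0}q_l\Big)\le C.
\end{equation}

\emph{Step 2: telescoping.} Fix $k,t$ with $D(t)\le\rho_k$, and abbreviate $\tau_l=\tau_{k,l}=2^{-11(l-k)/16}h_k$. For a block of level $l\ge k$, define
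\[
\tilde Y_I=O_I+\ind{I\text{ good}}\clip(e_I;\tau_l),\qquad\chi_I=\ind{I\text{ good}}\,(|e_I|-\tau_l)^+.
\]
Let $X_{k,l}$ be the sum of $\chi_I$ over all blocks of level $l$. Form $\tilde\Delta_I$ from $\tilde Y$ as $\Delta_I$ was formed from $Y$. Then $|\tilde\Delta_I|\le3\tau_l$. For an internal block this holds because the terms $O$ cancel. For a leaf it holds because $|O_I|\le1\le\tau_K$.

If $I$ and its children (if any) are good, it follows that $|\clip(\Delta_I;3\tau_l)-\tilde\Delta_I|$ is at most $|\Delta_I-\tilde\Delta_I|$, and hence at most the sum of their values $\chi$. In every case, it is at most $6\tau_l$. A block enters only its own term and that of its parent, and $\tau_{l-1}\le2\tau_l$.

The blocks of level at least $k$ inside $[t]$ form complete subtrees whose roots partition $[t]$. At most $2^k$ roots have level $k$, and at most one has each larger level. The sum of $\tilde\Delta_I$ over a complete subtree equals $\tilde Y$ at its root. So the sum over all these blocks differs from $O_{[t]}$ by at most $2^k\tau_k+\sum_{l>k}\tau_l\le C\rho_k$.

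Let $\bar U_k(t)$ be \eqref{eq:U} with every $\xi_I/q_l$ replaced by $1$, and let $n_l$ count the bad blocks of level $l$ inside $[t]$. We have shown that
\[
|\bar U_k(t)-O_{[t]}|\le C\rho_k+18\sum_{l\ge k}n_l\tau_l+2\sum_{l\ge k}X_{k,l}.
\]
The condition $D(t)\le\rho_k$ means that $V_{[t]}\le2^k$ and $\beta_{[t]}\le\rho_k^2/L$. Consequently,
\[
n_l\le2^k+\frac{\rho_k^2L_l}{Lh_l^2}=2^k+2^{(k+l)/2},\qquad n_l\tau_l\le2\rho_k2^{-3(l-k)/16}.
\]
Therefore
\begin{equation}\label{eq:tel}
|\bar U_k(t)-O_{[t]}|\le C\rho_k+2\sum_{l\ge k}X_{k,l}.
\end{equation}

\emph{Step 3: clipping error.} Let $\bar y$ be the average of $y_I^6$ over the leaves. By \eqref{eq:rank}, $\E\bar y^2\le C$. Ranks do not decrease from parent to child, so the sum of $y_I^6$ over level $l$ is at most $2^l\bar y$. Since $\chi_I\le e_I^6/\tau_{k,l}^5$, inequality \eqref{eq:six} gives
\begin{equation}\label{eq:clipmean}
\E[X_{k,l}\mid\xi]\le C\bar y\,\rho_l2^{-5(l-k)/16}=C\bar y\,\rho_k2^{-(l-k)/16}.
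\end{equation}
Put $F_{k,l}=|X_{k,l}-\E[X_{k,l}\mid\xi]|$. By (F1), \eqref{eq:six}, and \eqref{eq:rank},
\begin{equation}\label{eq:clipvar}
(\E F_{k,l}^2)^{1/2}\le C2^{l/2}h_l=C\rho_02^{-l/4}.
\end{equation}

\emph{Step 4: sampling error.} Define
\[
M_{k,l}=\max_{t\le L}\Big|\sum_{I\subseteq[t]\text{ of level }l}(\xi_I/q_l-1)\clip(\Delta_I;3\tau_{k,l})\Big|.
\]
By (F2), the summands are independent and centered given the values $\Delta_I$ of level $l$. Doob's inequality yields
\begin{equation}\label{eq:sample}
(\E M_{k,l}^2)^{1/2}\le6\tau_{k,l}\sqrt{2^l/q_l}=6\rho_02^{(l-k)/16-l/12}\le6\rho_02^{-l/48}.
\end{equation}

\emph{Step 5: combining the bounds.} For a sufficiently large $C$, set
\[
W=C(1+\bar y)+\frac1{\rho_0}\sum_{0\le k\le l\le K}(2F_{k,l}+M_{k,l})+\frac1{\rho_0}\max_{t\le L}\Big|\sum_{s\le t}\eta_s\Big|.
\]
The bounds \eqref{eq:clipvar} and \eqref{eq:sample} are summable over all pairs $k\le l$. The last maximum has second moment at most $4L\le4\rho_0^2$. Thus $\E W^2\le C$. Since $G(t)+R(t)=O_{[t]}+\sum_{s\le t}\eta_s$ and $\rho_0\le\rho_k$, the claim follows from \eqref{eq:tel} and \eqref{eq:clipmean}.
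\end{proof}

Let $t_e$ be the round at which the phase actually ends. Call an alarm \emph{false} if $D(t_e)\le\rho_0$.

\begin{lemma}\label{lem:phase}
Assume (B). There is a universal choice of $c_1$ for which a false alarm has probability at most $1/4$. For this choice,
\[
R(t_e)\le CW\big(\rho_0+D(t_e)\big).
\]
\end{lemma}
\begin{proof}
Let $t_0$ be the last $t\le L$ with $D(t)\le\rho_0$. If there is none, no alarm is false. Otherwise $V_{[t_0]}\le1$, and $\beta_{[t_0]}/\varepsilon_{L_l}\le\beta_{[t_0]}/\varepsilon_L\le\rho_0$ for every $l$. Given the marks and labels, each copy is called on a deterministic set. Apply (B) to each copy with $J=I\cap[t_0]$. A block of level $l$ is active with probability at most $3q_l$, so
\[
\E R(t_0)\le2c_0\rho_0+21c_0\sum_lq_l(\rho_l+\rho_0)\le C\rho_0,
\]
because $q_l\rho_l=2^{-l/12}\rho_0$. By Lemma~\ref{lem:estimate}, an alarm at a time $t\le t_0$ implies $c_1<W+R(t_0)/\rho_0$. The mean of the right side is bounded independently of $c_1$. Markov's inequality gives the first claim.

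If $D(t_e)>\rho_K=\kappa L$, the second claim follows from $R(t_e)\le2L$. Otherwise take the least $k$ with $D(t_e)\le\rho_k$, so that $\rho_k\le\rho_0+2D(t_e)$. No alarm occurred before $t_e$. Hence Lemma~\ref{lem:estimate} gives $R(t_e-1)\le(c_1+W)\rho_k$. The last round adds at most $2\le2\rho_0$.
\end{proof}

We return to global time and write $V=V_{[T]}$ and $\beta=\beta_{[T]}$.

\begin{lemma}\label{lem:reduction}
With any base learner that has property (B), Algorithm~\ref{alg} satisfies
\[
\E[\Reg(T)\mid P]\le C\big(\kappa(1+V)^{1/4}T^{3/4}+\sqrt{T\beta}\big).
\]
\end{lemma}
\begin{proof}
Let $N\le T$ be the number of phases that start by time $T$. For phase $i$, let $\ell_i$ be its nominal length, let $\Phi_i=\kappa\ell_i^{3/4}$, and let $W_i$ and $D_i$ be its values of $W$ and $D(t_e)$. Sums below are over $i\le N$.

We first bound the nominal lengths. Among the first $N-1$ phases, those without an alarm and those of length one run to completion. Their lengths therefore sum to at most $T$. A phase without an alarm increases the nominal length by $\ell_i$. An alarm with $\ell_i\ge2$ decreases it by $\ell_i/2$. As $\ell_1=1$, the remaining phases, including the last, have total nominal length at most $2(1+T)$. Thus
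\[
\sum_i\ell_i\le5T.
\]
The event $\{i\le N\}$ and the length $\ell_i$ are determined before phase $i$. Lemma~\ref{lem:estimate} hence gives
\begin{equation}\label{eq:pred}
\E\sum_iW_i^2\ell_i\le CT,\qquad\E\sum_iW_i\Phi_i\le C\,\E\sum_i\Phi_i.
\end{equation}
The rounds actually played in different phases are disjoint, so their variations sum to at most $V$ and their values of $\beta$ sum to at most $\beta$. By H\"older's inequality and $W_i\ge1$,
\[
\sum_iW_iD_i\le\kappa V^{1/4}\Big(\sum_iW_i^2\ell_i\Big)^{3/4}+\beta^{1/2}\Big(\sum_iW_i^2\ell_i\Big)^{1/2}.
\]
Jensen's inequality and \eqref{eq:pred} imply
\begin{equation}\label{eq:D}
\E\sum_iD_i\le\E\sum_iW_iD_i\le C\big(\kappa V^{1/4}T^{3/4}+\sqrt{T\beta}\big).
\end{equation}

It remains to bound $\E\sum_i\Phi_i$. We have $\Phi_{i+1}=2^{3/4}\Phi_i$ without an alarm, and $\Phi_{i+1}\ge2^{-3/4}\Phi_i$ with one. An alarm that is not false has $\Phi_i<D_i$. Hence
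\[
\Phi_{i+1}-\Phi_i\ge\tfrac23\Phi_i-\tfrac65\Phi_i\ind{\text{false alarm in phase }i}-\tfrac65D_i.
\]
Sum over $i\le N$ and take expectations. Lemma~\ref{lem:phase} and $\ell_{N+1}\le10T$ give
\begin{equation}\label{eq:Phi}
\tfrac13\,\E\sum_i\Phi_i\le\kappa(10T)^{3/4}+\tfrac65\,\E\sum_iD_i.
\end{equation}
Finally, $\Reg(T)\le C\sum_iW_i(\Phi_i+D_i)$ by Lemma~\ref{lem:phase}. Now apply \eqref{eq:pred}--\eqref{eq:Phi}.
\end{proof}

\subsubsection{Proofs of Theorems \ref{thm:main} and \ref{thm:fast}}\label{app:upper}
\begin{proof}
By Lemmas~\ref{lem:gibbs} and~\ref{lem:lms}, Lemma~\ref{lem:reduction} applies to both policies. For the Gibbs learner, Lemma~\ref{lem:proj} and convexity give
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{d\beta}{64T}\Big)\le\frac1T\sum_{t\le T}\sum_a\E\exp\Big(\frac{d\zeta_{a,t}^2}{64}\Big)\le9A.
\end{equation}
Thus $\E\beta\le64T\log(9A)/d$. For the LMS learner, Lemma~\ref{lem:proj} gives $\E\beta\le64\log(9)\,TA/d$. In both cases $\E V\le B_T$. Averaging Lemma~\ref{lem:reduction} over $P$ with Jensen's inequality proves the two bounds in expectation.

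For the Gibbs learner, \eqref{eq:mgf} and Markov's inequality show that $\beta/T\le64\log(9A)/d+8u^2$, except with probability $e^{-du^2/8}$. Also $V\le2B_T$, except with probability $e^{-d/2}\le e^{-du^2/8}$. Lemma~\ref{lem:reduction} then gives the second part of Theorem~\ref{thm:main}.

For the running time, exactly one copy is called per round. An LMS copy has $O(\log(2T))$ layers, each costing $O(Ad)$, and it is initialized at its first call. Marks and labels are drawn when needed. A phase that lasts $t$ rounds meets $O(t+\log(2T))$ blocks and completes at most $2t$ of them. Each completed block updates $O(\log(2T))$ of the sums \eqref{eq:U}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
We give two distributions over instances, one for each term. A lower bound on the average regret holds for some instance in the support. The larger of the two bounds is at least half their sum, which proves the theorem.

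\emph{Compression.} Work in the first $2d$ coordinates. Draw a constant parameter $\theta$ and all contexts independently and uniformly from the unit sphere of $\R^{2d}$. Then $B_T=0$. Let $\mathsf m=\E\max_ax_{a,t}(1)$, where $x(1)$ is the first coordinate. By rotation invariance, $\E\mu_t^*=\mathsf m$.

Let $\Gamma$ be the orthogonal projection onto the row space of the first $2d$ columns of $P$. Its rank is at most $d$, so $\E\norm{\Gamma\theta}\le2^{-1/2}$. Reveal to the player $\theta$ and all vectors $\Gamma x_{a,t}$, which determine the vectors $Px_{a,t}$. By reflection symmetry, the conditional mean of $x_{a,t}$ given this information and the past is $\Gamma x_{a,t}$. Therefore
\[
\E\mu_{a_t,t}\le\E\max_a(\Gamma\theta)^\top x_{a,t}=\mathsf m\,\E\norm{\Gamma\theta}\le\mathsf m/\sqrt2,
\]
and the expected regret is at least $(1-2^{-1/2})\mathsf mT$.

To bound $\mathsf m$, write $x_{a,t}=g_a/\norm{g_a}$ with independent standard Gaussian vectors $g_a$, and let $X=\max_ax_{a,t}(1)$. We have $\max_ag_a(1)\le X^+\max_a\norm{g_a}$, and the two factors are independent. Lemma~\ref{lem:aux}(ii),(iii) gives
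\[
\E X^+\ge\frac{c\sqrt{\log A}}{\sqrt{2d}+\sqrt{2\log A}}.
\]
For $s>0$, $\Prob(X<-s)=\Prob(x_{1,t}(1)>s)^A\le\frac12\Prob(X>s)$. Hence $\mathsf m=\E X\ge\frac12\E X^+$, and the expected regret is at least $cT\min\{1,\sqrt{\log(A)/d}\}$.

\emph{Learning.} Here we let the player see the original contexts. Define
\[
N=1+\lfloor B/\sqrt2\rfloor\ge\frac{1+B}3,\qquad\ell=\min\Big\{T,\max\big\{A,\lceil\sqrt{AT/N}\rceil\big\}\Big\},
\]
\[
\delta=\tfrac14\min\{1,\sqrt{A/\ell}\},\qquad m=\lfloor\delta^{-2}\rfloor.
\]
Form $\lfloor T/\ell\rfloor$ consecutive episodes of length $\ell$. They cover at least $T/2$ rounds. In any remaining rounds, set the contexts to zero and keep the parameter unchanged. Divide the episodes into consecutive groups of $m$, the last possibly smaller. There are at most $N$ groups. This is clear if $\ell=T$. Otherwise $m\ge\ell/A$ and $\ell^2\ge AT/N$, so $Nm\ell\ge T$.

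Since $Am\le16\max\{A,\ell\}\le n$, there are orthonormal vectors $v_{j,a}\in\R^n$ for $j\le m$ and $a\in\mathcal A$. In episode $j$ of a group, arm $a$ has context $v_{j,a}$. Each episode has its own independent uniform arm $a_j^*$, and throughout the group the parameter is $\delta\sum_jv_{j,a_j^*}$. These parameters have norm at most one and nonnegative inner products. Thus $B_T\le\sqrt2(N-1)\le B$.

In each episode, the distinguished arm has mean $\delta$ and all others have mean zero. Earlier observations are independent of its identity. We apply the usual comparison argument \cite{ACFS}. Let $T_a$ count the plays of $a$ in the episode. Let $\E_a$ refer to the case that $a$ is distinguished, and $\E_0$ to the case that all means in this episode are zero. The divergence between the two laws, up to the end of the episode, is $\delta^2\E_0T_a/2$. By Pinsker's and Jensen's inequalities,
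\[
\frac1A\sum_a\E_aT_a\le\frac1A\sum_a\Big(\E_0T_a+\frac{\ell\delta}2\sqrt{\E_0T_a}\Big)\le\frac\ell A+\frac{\ell\delta}2\sqrt{\frac\ell A}\le\frac{5\ell}8.
\]
The total expected regret is therefore at least $3\delta T/16$. Since $\ell\le\max\{A,2\sqrt{AT/N}\}$, this is at least $c\min\{T,(A(1+B))^{1/4}T^{3/4}\}$.
\end{proof}

\end{document}
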